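# Exact Minimax Rates for Deep Quantile Regression under Covariate Shift and Unbounded Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much pre-training on unlabeled data can help nonparametric quantile regression under covariate shift. The density ratio and the noise scale may both be unbounded, each having a single finite moment. For $n$ labeled and $m\ge n$ unlabeled observations, we find the minimax target risk up to constants, with no logarithmic factor. A deep ReLU network computable in polynomial time attains it. When the noise scale is bounded, as in Feng, He, Jiao, Kang and Wang (2024), our rate is polynomially faster than theirs for unbounded ratios and needs no unlabeled data. When the noise scale is unbounded, a new term appears in which powers of $n$ and $m$ multiply. Learning the density ratio can then be necessary even though the model is well specified, and we identify the number of unlabeled observations required.

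**Keywords:** Covariate shift, deep neural networks, heteroscedasticity, minimax rates, pre-training

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is especially useful when the spread of the response varies with the covariates. Its theory for deep networks (Shen et al., 2021; Padilla et al., 2022) nevertheless rests on a self-calibration condition, which bounds that spread uniformly near the quantile of interest. Steinwart and Christmann (2011) showed that a moment condition can replace the uniform bound when training and test data have the same law.

Under covariate shift, the training covariates follow a source law $P$, while the error is measured under a target law $Q$. The usual correction weights observations by the density ratio $r=dQ/dP$ (Shimodaira, 2000). The closest work to ours is Feng et al. (2024), who estimate $r$ from unlabeled data and then fit a weighted deep quantile regression. For a $\zeta$-Hölder quantile function on $[0,1]^d$ and $\mathbb E_Pr^{1+\delta}<\infty$ with $\delta>1$, their Theorem 16 gives the target risk

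$$n^{-\frac{2\zeta}{d+(2+4/(\delta-1))\zeta}}(\log n)^2. \tag{1}$$

It requires uniform self-calibration, a smooth truncated ratio bounded away from zero, and polynomially many unlabeled observations.

Kengne and Mossa Ockegna (2026) extend this approach to adaptive estimation and dependent data. They retain uniform self-calibration and reach the classical rate, up to logarithms, for ratios that are bounded or have all moments. For deep mean regression, Xu et al. (2025) and Xu et al. (2026) obtain nearly optimal rates with sub-exponential and sub-Gaussian ratios, respectively. Kernel methods with moment-bounded ratios are studied by Ma et al. (2023), Feng et al. (2023) and Liu et al. (2026). Local smoothers are analyzed under other descriptions of overlap by Pathak et al. (2022), Dorn (2025) and Zamolodtchikov (2026). In classification, Hanneke and Kpotufe (2019) use unlabeled data to select a reweighting with favorable transfer and noise exponents. To our knowledge, the joint minimax rate in the two sample sizes has not been determined for the problem considered here.

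We allow both the ratio and the noise scale to be heavy-tailed. Suppose that under $Q$ the ratio has a moment of order $\delta>0$ and the noise scale has a moment of order $a>0$, and that $1/r$ is $\alpha$-Hölder. Put

$$\gamma=\frac1\delta,\qquad \theta=\frac1a,\qquad \beta=\frac{\alpha}{\alpha+d},\qquad \Delta=(1+\gamma+\theta)(1+2\theta).$$

Our contributions are the following.

(i) For $m\ge n$, we prove that the minimax risk has the exact order

$$n^{-\frac{2\zeta}{2\zeta+d}}+n^{-\frac1{1+\gamma+2\theta}}+\varrho_{n,m},\qquad \varrho_{n,m}:=\big(n^{1+\theta}m^{\beta\theta}\big)^{-\frac1{\Delta+\beta\theta}}. \tag{2}$$

The last term is the cost of not knowing $r$. We also find the exact rates when $r$ is known and when it has no smoothness.

(ii) Uniform self-calibration is the case $\theta=0$. There we replace (1) by the optimal rate $n^{-2\zeta/(2\zeta+d)}+n^{-\delta/(1+\delta)}$, for every $\delta>0$. No unlabeled data, smoothness of $r$ or lower bound on $r$ is needed.

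(iii) We construct pre-trained weights that are conservative in expectation at every point. We also prove a local deviation bound and a packing inequality that remove all logarithms, including at the boundaries between the regimes of (2).

### 1.1 Outlines

Section 2 describes the model and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendix A.

### 1.2 Notations

We write $x_+=x\vee0$ and $x_-=(-x)\vee0$, and $\lfloor x\rfloor$ is the largest integer strictly below $x$. We set $1/\infty=0$ and $0^0=1$. The integral of $f$ under a measure $Q$ is also written $Qf$. Constants denoted by $C$, or hidden in $\lesssim$, $\asymp$ and $\mathcal O$, may depend on $d$, $\tau$ and the parameters in the assumptions, but not on $n$, $m$ or the distributions.

## 2. Preliminaries

### 2.1 Nonparametric Quantile Regression

Let $X\in\mathcal X=[0,1]^d$ and $Y\in\mathbb R$, and let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. Fix $\tau\in(0,1)$. We wish to estimate the conditional $\tau$-quantile $f_0(x)$.

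### 2.2 Covariate Shift

The source and the target share $F$. Their covariate laws satisfy $Q\ll P$, with $r=dQ/dP$. We observe three independent i.i.d. samples: labeled source data $\mathbb D=\{(X_i,Y_i)\}_{i=1}^n$ with $n\ge2$, unlabeled data $\mathbb S_P=\{X_i^P\}_{i=1}^m$ from $P$, and unlabeled data $\mathbb S_Q=\{X_i^Q\}_{i=1}^m$ from $Q$.

For a class $\mathcal P$ of triples $(P,Q,F)$, define

$$\mathcal R_{n,m}(\mathcal P)=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\|\widehat f-f_0\|_{L_2(Q)}^2 .$$

We write $\mathcal R_{n,\infty}$ when the estimator is also given $P$ and $Q$.

## 3. Method

### 3.1 ReLU Networks and Hölder Class

The size of a network is its number of nonzero parameters.

**Definition 1.** Let $k=\lfloor\zeta\rfloor$. The class $\mathcal H^\zeta(B)$ consists of the functions on $\mathcal X$ whose derivatives of order at most $k$ are bounded by $B$, and which satisfy $|\partial^\nu f(x)-\partial^\nu f(x')|\le B\|x-x'\|_\infty^{\zeta-k}$ for $|\nu|=k$.

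Suppose $f_0\in\mathcal H^\zeta(B)$. For $j\ge0$, set

$$h_j=2^{-j},\qquad t_j=h_j^\zeta,\qquad N_j=nt_j^2h_j^d,$$

and let $J$ be the largest $j$ with $N_j\ge1$. A node of level $j$ is a point $z\in h_j\mathbb Z^d\cap\mathcal X$. It has a window $V_z=\{x\in\mathcal X:\|x-z\|_\infty\le h_j\}$ and a hat function $\chi_z(x)=\prod_l(1-|x_l-z_l|/h_j)_+$. We suppress the level in this notation. The hat functions of one level sum to one.

The candidates at $z$ are the polynomials $\sum_{|\nu|\le k}c_\nu(x-z)^\nu$ with $c_\nu\in t_j\mathbb Z\cap[-B,B]$. Let $D=\binom{d+k}{d}$ and $\epsilon_j=(Bd^k+D+1)t_j$. Rounding the Taylor coefficients of $f_0$ toward zero gives a candidate $p_z^*$ with

$$|p_z^*-f_0|\le\epsilon_j-t_j\quad\text{on }V_z. \tag{3}$$

By the proof of Theorem 1 in Yarotsky (2017), each function $\chi_z(x)(x-z)^\nu$ can be approximated on $\mathcal X$ to uniform accuracy $\eta\le1/2$ by an explicit ReLU network of depth and size $\mathcal O(\log(1/\eta))$.

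### 3.2 Unweighted and Reweighted Estimators

Let $w_j:\mathcal X\to[0,1]$, $0\le j\le J$, be weight functions, and define the ramp

$$\psi(u)=\operatorname{sgn}(u)\min\{1,(|u|-2)_+\}.$$

For candidates $p,p'$ at a node $z$ of level $j$, put

$$T_z(p,p')=\frac1n\sum_{i:X_i\in V_z}w_j(X_i)\,\psi\Big(\frac{(p-p')(X_i)}{\epsilon_j}\Big)\Big(\mathbf 1\Big\{Y_i\le\frac{(p+p')(X_i)}2\Big\}-\tau\Big).$$

This statistic is antisymmetric in $(p,p')$. Choose $\widehat p_z\in\arg\min_p\max_{p'}T_z(p,p')$. Selection by pairwise tests is classical (Devroye and Lugosi, 2001; Baraud et al., 2017). Comparing two candidates only where they disagree substantially is an idea of Amortila et al. (2024).

Replacing each basis function by its network approximation, we obtain a ReLU network $g_j$ within $t_j$ of $\sum_z\chi_z\widehat p_z$, of depth $\mathcal O(\log n)$ and size $\mathcal O(2^{jd}\log n)$. For a given $x$, let $\Pi_j$ be the projection onto $[g_j(x)-7\epsilon_j,\,g_j(x)+7\epsilon_j]$, and let $\Pi$ be the projection onto $[-B,B]$. Our estimator is

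$$\widehat f(x)=\Pi\circ\Pi_0\circ\Pi_1\circ\cdots\circ\Pi_J(0). \tag{4}$$

This way of combining scales is related to the intersection of confidence intervals of Goldenshluger and Nemirovski (1997). The projection of $y$ onto $[l,u]$ equals $l+(y-l)_+-(y-u)_+$. Hence $\widehat f$ is a ReLU network of depth $\mathcal O(\log n)$ and size $\mathcal O(n^{d/(2\zeta+d)}\log n)$.

Given a floor $s_*\in[0,1]$, define

$$\rho_j=N_j^{-\frac1{1+\gamma+2\theta}}\vee\big(s_*^\theta N_j^{-1-\theta}\big)^{\frac1\Delta},\qquad s_j=\rho_j^\gamma\vee s_*. \tag{5}$$

The **unweighted estimator** uses $w_j\equiv1$. The **reweighted estimator** uses $s_*=0$ and $w_j=1\wedge s_jr$, so each resolution has its own truncation level $1/s_j$.

### 3.3 Pre-training Reweighted Estimator

Suppose $v=1/r\in\mathcal H^\alpha(L)$, and fix $s\in(0,1]$. We estimate $s/(v+s)$ up to a constant factor. This is a relative density ratio in the sense of Yamada et al. (2013), and it lies between $(1\wedge sr)/2$ and $1\wedge sr$.

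Let $k'=\lfloor\alpha\rfloor$ and $D'=\binom{d+k'}d$. Partition $\mathcal X$ into $\lceil(8Ld^{k'}/s)^{1/\alpha}\rceil^d$ equal cubes. On a cube $I$, consider the polynomials of degree at most $k'$, expanded at its center, with coefficients in $\frac{s}{8D'}\mathbb Z\cap[-L-1,L+1]$. Let $\mathcal G_I$ consist of those that are at least $s/2$ on $I$.

Put $\widetilde\psi(u)=\psi(\log_2u)$ for $u>0$ and $\widetilde\psi(u)=-1$ for $u\le0$. For $g,g'\in\mathcal G_I$, define the antisymmetric statistic

$$\widetilde T_I(g,g')=\sum_{X_i^Q\in I}\Big[\widetilde\psi(g/g')\big(\sqrt{gg'}-s\big)\Big](X_i^Q)-\sum_{X_i^P\in I}\widetilde\psi(g/g')(X_i^P),$$

and the score $R(g)=\max_{g'}\widetilde T_I(g,g')\ge0$. The pre-trained weight is

$$\widehat w_s(x)=1\wedge\min_{g\in\mathcal G_I}\frac{s\,(1+R(g))^2}{g(x)},\qquad x\in I. \tag{6}$$

A point thus receives a large weight only if every plausible candidate for $v+s$ is small there.

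**Algorithm 1 (pre-training reweighted estimator, $m\ge n$).**

1. Set $s_*=(m\varrho_{n,m})^{-\beta}$ and compute $s_0,\dots,s_J$ from (5).
2. Compute $w_j=\widehat w_{s_j}$ from $\mathbb S_P$ and $\mathbb S_Q$ by (6).
3. Compute the polynomials $\widehat p_z$ from $\mathbb D$ and return (4).

Here $s_*\le1$ because $m\ge n$ and $\Delta\ge1+\theta$. For fixed model parameters, all candidate sets have polynomial size. By quantifier elimination, the constraint $g\ge s/2$ can be checked through a bounded number of polynomial inequalities. The algorithm therefore takes polynomially many arithmetic operations in $n+m$.

## 4. Theoretical Analysis

We treat the unweighted, reweighted and pre-training reweighted estimators in turn. Throughout, $B,K,U,L\ge1$.

### 4.1 Analysis of the Unweighted Estimator

**Assumption 1.** $f_0\in\mathcal H^\zeta(B)$ for some $\zeta>0$.

**Assumption 2 (noise scale).** There is a measurable $\sigma:\mathcal X\to[1,\infty]$ such that, for $P$-almost every $x$ and all $t\in(0,1]$,

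$$F(f_0(x)+t\mid x)\ge\tau+\frac t{\sigma(x)},\qquad F(f_0(x)-t\mid x)\le\tau-\frac t{\sigma(x)}.$$

Moreover, $\|\sigma\|_{L_a(Q)}\le K$ for some $a\in(0,\infty]$.

**Assumption 3 (shift).** $\|r\|_{L_\delta(Q)}\le U$ for some $\delta\in(0,\infty]$. For finite $\delta$, this means $\mathbb E_Pr^{1+\delta}\le U^\delta$.

**Assumption 4 (inverse ratio, index $\alpha\ge0$).** We have $dP=v\,dQ$ with $0\le v\le L$. If $\alpha>0$, then also $v\in\mathcal H^\alpha(L)$.

Let $\mathcal P_\alpha$ be the class of triples satisfying Assumptions 1–4. All minimax lower bounds are asserted for $K,U,L$ and $n$ larger than a constant depending only on $(d,\tau,\alpha,a,\delta)$.

Assumption 2 is a version of the average type 2 condition of Steinwart and Christmann (2011). Like the noise condition of Kpotufe and Martinet (2021), it is imposed under the target. For example, let $Y=f_0(X)+\varsigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, has $\tau$-quantile zero, and has density at least $c$ on $[-1,1]$. Then one can take $\sigma=(1\vee\varsigma)/c$. Assumption 3 of Feng et al. (2024) implies ours with constant $\sigma$. Their Assumption 8 is our Assumption 4 with $\alpha=0$.

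#### 4.1.1 Error Decomposition and Bounds on the Error Terms

Let $\mathcal I_j$ be the partition of $\mathcal X$ into dyadic cubes of side $h_j$. For $I\in\mathcal I_j$ and a vertex $z$ of $I$, let

$$\mathcal B_{I,z}=\{x\in I:|\widehat p_z(x)-p_z^*(x)|>6\epsilon_j\},$$

and let $\mathcal B_j$ be the union of these sets at level $j$.

**Lemma 1.** Under Assumption 1, for any weights,

$$\|\widehat f-f_0\|_{L_2(Q)}^2\lesssim t_J^2+\sum_{j=0}^Jt_j^2\,Q(\mathcal B_j).$$

The next lemma controls the tests in one window. It holds for every design and involves no logarithm.

**Lemma 2.** Let $\mathbf P_n$ be the empirical measure of $n$ independent draws from a law $\mathbf P$. Let $\mathcal V$ be a linear space of measurable functions of dimension at most $D$, and let $\phi\in\{\psi,\widetilde\psi\}$. For measurable functions with $|e_\pm|\le\omega\le1$, put

$$\Psi_p=e_+\phi(p)_++e_-\phi(p)_-,\qquad\bar\Psi_p=\omega|\phi(p)|.$$

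For each $\lambda\in(0,1]$ there is a random variable $Z\ge0$, with $\mathbb EZ^2$ bounded in terms of $D$ alone, such that

$$\mathbf P_n\Psi_p\ge\mathbf P\Psi_p-\lambda\mathbf P\bar\Psi_p-\frac Z{n\lambda}\qquad\text{for all }p\in\mathcal V.$$

The following packing inequality lets us sum over resolutions without losing a factor $J$.

**Lemma 3.** Let $\ell\ge1$ be an integer, and let $(\rho_j)_{j\ge0}$ be positive with $\rho_{j+1}\ge\kappa\rho_j$ for some $\kappa>1$. Put $u_j=\rho_jh_j^d$. For $I\in\mathcal I_j$, put $q_I=\min\{Q(I'):I'\in\mathcal I_{j+\ell},\,I'\subset I\}$. Then

$$\sum_{j\ge0}\rho_j^{-1}\sum_{I\in\mathcal I_j}\min\{Q(I),\,u_j,\,u_j^2/q_I\}\le C(d,\ell,\kappa).$$

Together, these lemmas give a bound for general weights.

**Theorem 1.** Suppose Assumptions 1–3 hold, and fix $s_*\in[0,1]$ in (5). Let the weights be independent of $\mathbb D$. Suppose that, for some $C_0\ge1$ and all $j\le J$,

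- (W1) $\mathbb Ew_j(x)\le C_0s_jr(x)$ for $P$-almost every $x$ with $\sigma(x)>K$;
- (W2) $\mathbb E\,Q\{w_j<(1\wedge s_jr)/C_0\}\le C_0\rho_0$.

Then, with a constant that may depend on $C_0$ but not on $s_*$,

$$\mathbb E\|\widehat f-f_0\|_{L_2(Q)}^2\lesssim n^{-\frac{2\zeta}{2\zeta+d}}+\rho_0 .$$

We first apply it to constant weights.

**Theorem 2.** (a) Uniformly over $\mathcal P_0$, the unweighted estimator has risk

$$\mathcal O\Big(n^{-\frac{2\zeta}{2\zeta+d}}+n^{-\frac{1+\theta}\Delta}\Big).$$

This is the order of $\mathcal R_{n,m}(\mathcal P_0)$, uniformly over all finite $m\ge0$.

(b) If Assumptions 1–3 hold with $\sigma\le K$ $P$-almost everywhere, its risk is

$$\mathcal O\Big(n^{-\frac{2\zeta}{2\zeta+d}}+n^{-\frac1{1+\gamma}}\Big),$$

and this rate is minimax optimal under those assumptions.

Part (b) covers the setting of Theorems 13 and 16 of Feng et al. (2024). The classical rate holds exactly when $\delta\ge2\zeta/d$, whereas (1) approaches it only as $\delta\to\infty$. For instance, if $d=2\zeta$ and $\mathbb E_Pr^3<\infty$, then (1) is $n^{-1/4}(\log n)^2$ and our rate is $n^{-1/2}$.

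### 4.2 Analysis of the Reweighted Estimator

**Theorem 3.** Under Assumptions 1–3, the reweighted estimator has risk

$$\mathcal O\Big(n^{-\frac{2\zeta}{2\zeta+d}}+n^{-\frac1{1+\gamma+2\theta}}\Big).$$

This is the order of $\mathcal R_{n,\infty}(\mathcal P_\alpha)$ for every $\alpha\ge0$.

To compare Theorems 2 and 3, note that

$$\Delta=(1+\theta)(1+\gamma+2\theta)+\gamma\theta. \tag{7}$$

Their second exponents therefore differ precisely when $\gamma\theta>0$, that is, when both the ratio and the noise scale are heavy-tailed. A noisy subpopulation of little importance to the target can then mask an informative subpopulation that is rare in the source. The density ratio tells the two apart.

### 4.3 Analysis of the Pre-training Reweighted Estimator

The pre-trained weights have the two properties that Theorem 1 requires.

**Theorem 4.** Under Assumption 4 with $\alpha>0$, for all $s\in(0,1]$ and $m\ge1$,

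$$\mathbb E\widehat w_s(x)\le Cs\,r(x)\quad P\text{-a.e.},\qquad\mathbb E\,Q\{\widehat w_s<(1\wedge sr)/C\}\le\frac{Cs^{-1/\beta}}m .$$

Our main result follows.

**Theorem 5.** Let $\zeta,\alpha>0$ and $a,\delta\in(0,\infty]$. For all $m\ge n$,

$$\mathcal R_{n,m}(\mathcal P_\alpha)\asymp n^{-\frac{2\zeta}{2\zeta+d}}+n^{-\frac1{1+\gamma+2\theta}}+\big(n^{1+\theta}m^{\beta\theta}\big)^{-\frac1{\Delta+\beta\theta}},$$

and the network returned by Algorithm 1 attains this rate.

**Remark 1.** For $\theta>0$, the third term is at most the second if and only if

$$m\ge m^*:=n^{\frac{1+\gamma+\gamma d/\alpha}{1+\gamma+2\theta}} .$$

Suppose that $\gamma d/\alpha>2\theta$ and that the second term dominates the first. Then $m^*$ is superlinear in $n$, and order $m^*$ unlabeled observations are necessary and sufficient to match the rate for known $r$.

For example, take $\delta=1$, $a=2$, $\alpha=d/2$ and $\zeta\ge d/4$. The minimax risk is of order $n^{-9/31}m^{-1/31}$ for $n\le m\le n^{4/3}$, and of order $n^{-1/3}$ for larger $m$. Without smoothness of $1/r$, it is of order $n^{-3/10}$ for every finite $m$.

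## 5. Conclusion and Discussion

Under uniform self-calibration, pre-training cannot improve the minimax rate. Under a moment condition on the noise scale it can, and Theorem 5 gives the exact gain.

Our estimators select network coefficients by tests, so the results make no claim about the empirical check-loss minimizer. They use $(\zeta,B)$. The weighted versions also use $(a,\delta)$, and pre-training uses $(\alpha,L)$. The degree of the polynomial running time grows with the dimension and the smoothness, and we have not run numerical experiments. When $\alpha>0$ and $\gamma\theta>0$, the exact rate for $m$ much smaller than $n$ remains open in general.

## Appendix A. Proofs of the Main Results

We use one linear-algebra fact twice. Every finite subset of a $D$-dimensional space contains at most $D$ elements such that each member of the subset is a linear combination of them with coefficients in $[-1,1]$. To see this, choose from the subset a basis of its span with maximal volume, and apply Cramer's rule. Such a family is called a barycentric spanner (Awerbuch and Kleinberg, 2008).

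### A.1 Proofs for the Error Terms

#### A.1.1 Proof of Lemma 1

If $x\notin\mathcal B_j$, then (3) gives

$$|g_j(x)-f_0(x)|\le t_j+6\epsilon_j+(\epsilon_j-t_j)=7\epsilon_j .$$

In that case $\Pi_j$ does not increase the distance to $f_0(x)$, and its output is within $14\epsilon_j$ of $f_0(x)$.

Let $j$ be the smallest level with $x\in\mathcal B_j$, and set $j=J+1$ if there is none. The error at $x$ is at most $14\epsilon_{j-1}$ if $j\ge1$, and at most $2B$ if $j=0$. Squaring and integrating proves the claim. ∎

#### A.1.2 Proof of Lemma 2

Define $Z=n\lambda\sup_p[(\mathbf P-\mathbf P_n)\Psi_p-\lambda\mathbf P\bar\Psi_p]_+$. By continuity in $p$ and monotone convergence, it suffices to bound $\mathbb EZ^2$ when $p$ ranges over an arbitrary finite subset of $\mathcal V$.

*Step 1: symmetrization.* We use the offset argument of Liang et al. (2015). With $f_p=\Psi_p-\frac\lambda2\bar\Psi_p$,

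$$(\mathbf P-\mathbf P_n)\Psi_p-\lambda\mathbf P\bar\Psi_p=(\mathbf P-\mathbf P_n)f_p-\tfrac\lambda2(\mathbf P+\mathbf P_n)\bar\Psi_p .$$

By Jensen's inequality, we may replace $\mathbf P$ by the empirical measure of an independent sample. Randomly exchanging paired observations leaves the last term unchanged. Hence $\mathbb EZ^2\le4\lambda^2\mathbb EM^2$, where

$$M=\max_p\Big(G_p-\frac\lambda2\sum_i\bar\Psi_p(O_i)\Big)_+,\qquad G_p=\sum_i\varepsilon_if_p(O_i).$$

Here the $O_i$ are the observations and the $\varepsilon_i$ are independent random signs. Condition on the $O_i$, and write $\omega_i=\omega(O_i)$ and $p_i=p(O_i)$.

*Step 2: local entropy.* For $\xi>0$, let $\mathcal V_\xi$ contain those $p$ with $\sum_i\omega_i|\phi(p_i)|\le\xi$. Put

$$\mathsf d(p,p')^2=\sum_i\omega_i(\phi(p_i)-\phi(p_i'))^2 .$$

We claim that, for $\eta\in(0,1]$, the set $\mathcal V_\xi$ splits into at most $(C/\eta)^C$ parts of $\mathsf d$-diameter at most $\eta\sqrt\xi$.

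Take a barycentric spanner of $\mathcal V_\xi$. Let $E$ be the set of indices $i$ at which some spanner element has absolute value at least $8$. Since $|\phi(u)|=1$ for $|u|\ge8$, we have $\sum_{i\in E}\omega_i\le D\xi$.

If $p,p'\in\mathcal V_\xi$ have spanner coefficients $c,c'$, then $|p_i-p_i'|\le8D\|c-c'\|_\infty$ for $i\notin E$. Since $\phi$ is Lipschitz,

$$\sum_{i\notin E}\omega_i(\phi(p_i)-\phi(p'_i))^2\le C\|c-c'\|_\infty\sum_i\omega_i\big(|\phi(p_i)|+|\phi(p_i')|\big)\le2C\xi\|c-c'\|_\infty .$$

Dividing the coefficient cube into at most $(C/\eta^2)^D$ pieces makes this at most $\eta^2\xi/2$ within each piece.

Since $\phi$ is monotone, $\phi\circ\mathcal V$ is a bounded VC-subgraph class whose index is bounded in terms of $D$. Its $\eta$-covering number in $L_2$ of any probability measure is therefore at most $(C/\eta)^C$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Apply this to the normalized weights $(\omega_i)_{i\in E}$, unless they all vanish. We obtain $(C/\eta)^C$ parts within which the sum over $E$ is at most $\eta^2\xi/2$. Intersecting the two partitions proves the claim.

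*Step 3: peeling.* We have $|f_p|\le2\omega|\phi(p)|$ and $|f_p-f_{p'}|\le2\omega|\phi(p)-\phi(p')|$. Thus $G$ has sub-Gaussian increments with respect to $2\mathsf d$, and $G_p$ has variance proxy at most $4\xi$ on $\mathcal V_\xi$. Dudley's entropy inequality in the sub-Gaussian Orlicz norm (van der Vaart and Wellner, 1996, Corollary 2.2.5) and Step 2 give

$$\mathbb E\max_{\mathcal V_\xi}|G_p|^6\le C\xi^3 .$$

Let $\xi_l=2^l/\lambda^2$ and $G^{(l)}=\max_{\mathcal V_{\xi_l}}|G_p|$, an empty maximum being zero. Since $(x-b)_+^2\le x^6/b^4$ for $b>0$,

$$\mathbb EM^2\le\mathbb E(G^{(0)})^2+\sum_{l\ge1}\mathbb E\big(G^{(l)}-\lambda\xi_l/4\big)_+^2\lesssim\lambda^{-2}+\sum_{l\ge1}\frac{\xi_l^3}{(\lambda\xi_l)^4}\lesssim\lambda^{-2}.\qquad∎$$

#### A.1.3 Proof of Lemma 3

We use a Bellman function, as in proofs of Carleson-type inequalities (Nazarov et al., 1999). Let $\Phi(x)=x/(1+x)$, and put $\lambda_I=Q(I)/u_j$ for $I\in\mathcal I_j$.

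Fix $I$ and write $\lambda=\lambda_I$. Let $\lambda'$ range over the values of its $2^{\ell d}$ subcubes of level $j+\ell$, and let $\lambda_*$ be their minimum. Their average is $\lambda\rho_j/\rho_{j+\ell}\le\lambda/\kappa$. The identity

$$\Phi(\lambda)-\Phi(\lambda')=\frac{\lambda-\lambda'}{(1+\lambda)^2}+\frac{(\lambda-\lambda')^2}{(1+\lambda)^2(1+\lambda')}$$

gives

$$\Phi(\lambda)-\operatorname{avg}\Phi(\lambda')\gtrsim\frac\lambda{(1+\lambda)^2}+\frac{(\lambda-\lambda_*)^2}{(1+\lambda)^2(1+\lambda_*)}\gtrsim\min\{\lambda,1,1/\lambda_*\}.$$

For the last inequality, consider three cases.

- If $\lambda\le1$, the first fraction is at least $\lambda/4$.
- If $\lambda>1$ and $\lambda_*\ge\lambda/2$, the first fraction is at least $1/(8\lambda_*)$.
- If $\lambda>1$ and $\lambda_*<\lambda/2$, the second fraction is at least $1/(16(1+\lambda_*))$.

Also $u_j/q_I\le2^{\ell d}/\lambda_*$. The $j$-th summand in the lemma, which equals $h_j^d\sum_I\min\{\lambda_I,1,u_j/q_I\}$, is therefore at most $C(A_j-A_{j+\ell})$, where $A_j=h_j^d\sum_{I\in\mathcal I_j}\Phi(\lambda_I)\in[0,1]$. The sum telescopes to at most $C\ell$. ∎

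### A.2 Proofs for the Unweighted and Reweighted Estimators

#### A.2.1 Proof of Theorem 1

*Step 1: the scales.* Put $\mu_j=(N_js_j)^{-1/(1+2\theta)}$. For $j\le J$ we have $\rho_j\le1$ and $s_j\ge\rho_j^\gamma\ge N_j^{-1}$, so $\mu_j\le1$. By (5) and (7), the inequality $s_j^\theta N_j^{-1-\theta}\le\rho_j^\Delta$ holds for either value of the maximum defining $s_j$. Hence

$$\mu_j^{-\theta}/N_j=s_j\mu_j^{1+\theta}=\big(s_j^\theta N_j^{-1-\theta}\big)^{\frac1{1+2\theta}}\le\rho_j^{1+\gamma+\theta}. \tag{8}$$

Let $\Lambda=N_j/N_{j+1}=2^{2\zeta+d}$ and $\kappa=\Lambda^{(1+\theta)/\Delta}>1$. By (7),

$$\kappa\le\rho_{j+1}/\rho_j\le\Lambda^{1/(1+\gamma+2\theta)} .$$

It follows that $s_{j+1}/s_j\le\Lambda^{\gamma/(1+\gamma+2\theta)}$, and so $\mu_{j+1}/\mu_j\ge\kappa$ as well.

*Step 2: one window.* Fix a node $z$ of level $j\le J$, drop the index $j$, and condition on the weights. Put $\sigma_0=K\mu^{-\theta}$ and

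$$S(p)=\int_{V_z}\frac w\sigma\,\Big|\psi\Big(\frac{p-p_z^*}\epsilon\Big)\Big|\,dP,\qquad W_z=\int_{V_z\cap\{\sigma>\sigma_0\}}w\,dP .$$

Let $\bar p=(p-p_z^*)/\epsilon$. By (3), the midpoint $(p+p_z^*)/2$ exceeds $f_0+t$ where $\psi(\bar p)>0$, and is below $f_0-t$ where $\psi(\bar p)<0$. Hence $T_z(p,p_z^*)\ge\mathbf P_n\Psi_{\bar p}$, in the notation of Lemma 2 with $\phi=\psi$ and

$$\omega=w\mathbf 1_{V_z},\qquad e_+=\omega\big(\mathbf 1\{Y\le f_0+t\}-\tau\big),\qquad e_-=\omega\big(\tau-\mathbf 1\{Y\le f_0-t\}\big).$$

Assumption 2 gives $\mathbf P\Psi_{\bar p}\ge tS(p)$. Splitting at $\sigma=\sigma_0$ gives $\mathbf P\bar\Psi_{\bar p}\le\sigma_0S(p)+W_z$. Lemma 2 with $\lambda=t/(2\sigma_0)$ then yields, for every candidate $p$,

$$T_z(p,p_z^*)\ge\tfrac t2S(p)-\Xi,\qquad\Xi=\lambda W_z+\frac Z{n\lambda}.$$

By antisymmetry, $\max_pT_z(p_z^*,p)\le\Xi$. The definition of $\widehat p_z$ therefore gives $T_z(\widehat p_z,p_z^*)\le\Xi$. Using (8),

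$$S(\widehat p_z)\le\frac{4\Xi}t=\frac{2W_z}{\sigma_0}+\frac{8\sigma_0h^dZ}N\lesssim\rho^{1+\gamma+\theta}\Big(\frac{W_z}{s\mu}+h^dZ\Big). \tag{9}$$

*Step 3: passing to the target.* Define

$$E_z=\{x\in V_z:|\widehat p_z-p_z^*|\ge3\epsilon\},$$

$$\Omega=\{\sigma>K\rho^{-\theta}\}\cup\{r>U\rho^{-\gamma}\}\cup\{w<(1\wedge sr)/C_0\}.$$

Since $s\ge\rho^\gamma$, outside $\Omega$ we have $w/\sigma\ge r\rho^{\gamma+\theta}/(C_0UK)$. On $E_z$ the ramp in $S(\widehat p_z)$ has modulus one. Thus (9) implies

$$Q(E_z)\le H_z+Z_zu_j,\qquad H_z=Q(V_z\cap\Omega)+\frac{C\rho W_z}{s\mu}, \tag{10}$$

where $u_j=\rho_jh_j^d$ and $\mathbb EZ_z^2\le C$.

Each point lies in at most $3^d$ windows of a given level. By (W1) and (W2),

$$\sum_{j\le J}\frac1{\rho_j}\sum_z\mathbb EH_z\lesssim\sum_{j\le J}\bigg[\frac{Q(\sigma>K\rho_j^{-\theta})+Q(r>U\rho_j^{-\gamma})+\rho_0}{\rho_j}+\frac{Q(\sigma>K\mu_j^{-\theta})}{\mu_j}\bigg]\lesssim1. \tag{11}$$

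For the last step, when $a<\infty$, geometric growth gives

$$\sum_j\rho_j^{-1}\mathbf 1\{\rho_j^{-1}<(\sigma/K)^a\}\lesssim(\sigma/K)^a,$$

and the right side has $Q$-integral at most one. The sums involving $r$ and $\mu_j$ are bounded in the same way, and $\sum_j\rho_0/\rho_j\lesssim1$. When $a$ or $\delta$ is infinite, the corresponding sets are $Q$-null.

*Step 4: summing over scales.* Choose $\ell\ge1$ with $2^\ell\ge4dk^2$. Markov's inequality for polynomials states that $\sup_I|\partial_lp|\le2k^2h_j^{-1}\sup_I|p|$ for $p$ of degree at most $k$ and $I\in\mathcal I_j$. Hence $|p|\ge\frac12\sup_I|p|$ throughout some subcube of $I$ of level $j+\ell$. In particular, $\mathcal B_{I,z}\ne\emptyset$ implies $Q(E_z)\ge q_I$.

We have $\mathcal B_{I,z}\subset I\cap E_z$. If $Z_zu_j\le H_z$, then (10) gives $Q(\mathcal B_{I,z})\le2H_z$. Otherwise $Q(E_z)\le2Z_zu_j$, and $\mathcal B_{I,z}$ is empty unless $2Z_zu_j\ge q_I$. In that case

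$$Q(\mathcal B_{I,z})\le\min\{Q(I),\,2Z_zu_j,\,4Z_z^2u_j^2/q_I\}.$$

Taking expectations,

$$\mathbb EQ(\mathcal B_{I,z})\lesssim\mathbb EH_z+\min\{Q(I),\,u_j,\,u_j^2/q_I\}.$$

Each cube has $2^d$ vertices, and each node is a vertex of at most $2^d$ cubes. So (11) and Lemma 3 give $\sum_{j\le J}\mathbb EQ(\mathcal B_j)/\rho_j\lesssim1$. By Lemma 1, the risk is at most a constant times $t_J^2+\max_{j\le J}t_j^2\rho_j$.

The sequence $t_j^2\rho_j$ is the maximum of two geometric sequences, so it is largest at $j=0$ or $j=J$. Its maximum is therefore at most $\rho_0\vee t_J^2$. Finally, $N_{J+1}<1$ gives $t_J^2\lesssim n^{-2\zeta/(2\zeta+d)}$. ∎

#### A.2.2 Upper Bounds in Theorems 2 and 3

For $w_j\equiv1$, take $s_*=1$. Then $s_j=1$ and, by (7), $\rho_0=n^{-(1+\theta)/\Delta}$. The set in (W2) is empty. Condition (W1) holds with $C_0=L$ in Theorem 2(a). It is vacuous in Theorem 2(b), where we take $\theta=0$.

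For $w_j=1\wedge s_jr$ and $s_*=0$, both conditions hold with $C_0=1$, and $\rho_0=n^{-1/(1+\gamma+2\theta)}$. Theorem 1 gives all three bounds. ∎

### A.3 Proofs for the Pre-training Reweighted Estimator

#### A.3.1 Proof of Theorem 4

Fix a cube $I$ and put $u=v+s$. Let $P_m$ and $Q_m$ be the empirical measures of the unlabeled samples. Taylor expansion and rounding give $g^*\in\mathcal G_I$ with $|g^*-u|\le s/4$ on $I$. In particular, $\frac34u\le g^*\le\frac54u$ there.

For $g\in\mathcal G_I$, write $\varphi=\mathbf 1_I\widetilde\psi(g/g^*)$. We have $\sqrt{gg^*}\ge2g^*$ where $\varphi>0$, and $\sqrt{gg^*}\le g^*/2$ where $\varphi<0$. Therefore

$$\frac{\widetilde T_I(g,g^*)}m\ge\Big\{Q_m\big[\varphi_+(2g^*-s)+\varphi_-(s-g^*/2)\big]-P_m\varphi\Big\}+Q_m\big[\varphi_+(\sqrt{gg^*}-2g^*)\big].$$

Since $dP=v\,dQ$, the expression in braces has mean

$$Q\big[\varphi_+(2g^*-u)+\varphi_-(u-g^*/2)\big]\ge\tfrac38Q[|\varphi|u].$$

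The ratios $g/g^*$ lie in a linear space of dimension $D'$. We apply Lemma 2 with $\phi=\widetilde\psi$ to each sample.

- For $\mathbb S_Q$, take $\lambda=1/16$, $\omega=\mathbf 1_Iu/(L+1)$, $e_+=\mathbf 1_I(2g^*-s)/(3L+3)$ and $e_-=\mathbf 1_I(s-g^*/2)/(3L+3)$.
- For $\mathbb S_P$, take $\lambda=3/16$, $\omega=\mathbf 1_I$ and $e_\pm=\mp\mathbf 1_I$.

Each of the two terms in braces falls below its mean by at most $\frac3{16}Q[|\varphi|u]+CZ/m$. Hence there is $Z_I\ge0$ with $\mathbb EZ_I^2\le C$ such that, for all $g\in\mathcal G_I$,

$$\widetilde T_I(g,g^*)\ge-Z_I+mQ_m\big[\varphi_+(\sqrt{gg^*}-2g^*)\big]\ge-Z_I. \tag{12}$$

By antisymmetry, $R(g^*)\le Z_I$. So $\widehat w_s\le s(1+Z_I)^2/g^*\le\frac43(1+Z_I)^2sr$ on $I$, which proves the first assertion.

For the second, put $\bar g=g/(1+R(g))^2$. On $I\cap\{\bar g>16g^*\}$ we have $\varphi_+=1$ and

$$\sqrt{gg^*}-2g^*\ge2(1+R(g))g^*\ge(1+R(g))s .$$

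Since $R(g)\ge\widetilde T_I(g,g^*)$, (12) yields

$$mQ_m\big(I\cap\{\bar g>16g^*\}\big)\le\frac{R(g)+Z_I}{(1+R(g))s}\le\frac{1+Z_I}s .$$

Apply Lemma 2 once more, to $\mathbb S_Q$ with $\phi=\psi$, $\omega=e_\pm=\mathbf 1_I$ and $\lambda=1/2$. Its conclusion holds on the whole linear space, so we may evaluate it at $p=\bar g/(8g^*)$. For all $g\in\mathcal G_I$,

$$Q\big(I\cap\{\bar g\ge24g^*\}\big)\le\frac{2(1+Z_I)}{ms}+\frac{4Z_I'}m,\qquad\mathbb EZ_I'\le C. \tag{13}$$

Take a barycentric spanner of $\{\bar g:g\in\mathcal G_I\}$. Its elements are positive on $I$, so $\max_g\bar g$ is at most their sum. By (13), $\max_g\bar g\le24D'g^*\le30D'u$ outside a subset of $I$ whose expected $Q$-mass is at most $C/(ms)$. Outside that subset,

$$\widehat w_s\ge\frac s{30D'u}\ge\frac{1\wedge sr}{60D'} .$$

There are $\mathcal O(s^{-d/\alpha})$ cubes, and $1+d/\alpha=1/\beta$. Summing over the cubes completes the proof. ∎

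#### A.3.2 Upper Bound in Theorem 5

The choice $s_*=(m\varrho_{n,m})^{-\beta}$ gives $s_*^\theta n^{-1-\theta}=\varrho_{n,m}^\Delta$. Thus $\rho_0=n^{-1/(1+\gamma+2\theta)}\vee\varrho_{n,m}$. Since $s_j\ge s_*$, we have $s_j^{-1/\beta}/m\le\varrho_{n,m}\le\rho_0$. Theorem 4 therefore verifies (W1) and (W2), and Theorem 1 applies. ∎

### A.4 Proofs of the Lower Bounds

We show that the first two terms of (2) bound $\mathcal R_{n,\infty}(\mathcal P_\alpha)$ from below, and that the third bounds $\mathcal R_{n,m}(\mathcal P_\alpha)$ from below for $m\ge n$. Here $\alpha\ge0$, and $\varrho_{n,m}=n^{-(1+\theta)/\Delta}$ when $\alpha=0$. Since $\mathcal R_{n,m}$ is nonincreasing in $m$ and is at least $\mathcal R_{n,\infty}$, this proves the lower bounds in Theorems 2, 3 and 5. For Theorem 2(b), take $a=\infty$.

For finite measures, write $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. This quantity is homogeneous and jointly subadditive in $(\nu,\nu')$. For probability measures it is subadditive over products, and every test between $\nu$ and $\nu'$ has average error at least $(1-\mathsf H)/2$.

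#### A.4.1 The First Term

Let $P=Q$ be uniform, with independent unit-variance Gaussian errors shifted to have $\tau$-quantile zero. Assumptions 2–4 hold with $r=1$ and constant $\sigma$. In this model the minimax squared $L_2$ risk over $\mathcal H^\zeta(B)$ is at least a constant times $n^{-2\zeta/(2\zeta+d)}$ (Stone, 1982). ∎

#### A.4.2 A Family of Distributions

Fix $\rho\in(0,1/2]$, $s\in[\rho^\gamma,1]$, $\mu\in(0,\rho]$ and a positive integer $l$. Split $[3/4,1]^d$ into $M=l^d$ equal cubes, and call the concentric cubes of half the side *cores*. Let $Q$ put mass $\rho/M$ uniformly on each core, and mass $1-\rho$ uniformly on the *bulk* $\{x_1\le1/4\}$.

Choose a smooth $\chi:\mathcal X\to[0,1]$ that vanishes on the bulk and equals one on $\{x_1\ge1/2\}$. Let $\chi_1,\dots,\chi_M$ be rescaled copies of a smooth $[0,1]$-valued bump, with $\chi_i$ supported inside the $i$-th cube and equal to one on its core.

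Give each core a type $\iota_i\in\{0,1\}$, and define

$$\widetilde v=1-\chi+\rho^\gamma\chi+(s-\rho^\gamma)\sum_i\iota_i\chi_i,\qquad d\widetilde P=\widetilde v\,dQ,\qquad P=\widetilde P/\widetilde P(\mathcal X).$$

Then $\widetilde P(\mathcal X)\in[1/2,1]$. We have $r\le1$ on the bulk and $r\le\rho^{-\gamma}$ on the cores, so $\|r\|_{L_\delta(Q)}\le2^\gamma$. Also $v=\widetilde v/\widetilde P(\mathcal X)\le2$. For $\alpha>0$, the Hölder norm of $v$ is at most $C(d,\alpha)(1+sl^\alpha)$.

Let $c=(\tau\wedge(1-\tau))/6$. For $\kappa\in(0,1]$ and $|y_0|\le1$, let $G_{\kappa,y_0}$ be the law with density

$$\big(\tau-c\kappa(2+y_0)\big)\mathbf 1_{[-3,-2)}+c\kappa\mathbf 1_{[-2,2]}+\big(1-\tau-c\kappa(2-y_0)\big)\mathbf 1_{(2,3]} .$$

It is affine in $\kappa$, and its distribution function equals $\tau+c\kappa(y-y_0)$ on $[-2,2]$. The two outer density values are at least $3c$, so

$$\mathsf H^2(G_{\kappa,b},G_{\kappa,-b})\le\kappa^2b^2. \tag{14}$$

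Our two hypotheses are $f_0=\pm b\chi$, where $b\in(0,1]$ is a small constant with $b\chi\in\mathcal H^\zeta(B)$. Let $Y\mid X=x$ have law $G_{\kappa(x),f_0(x)}$. Here $\kappa(x)$ equals $\kappa_0=\rho^\theta$ on cores of type 0, equals $\kappa_1=\mu^\theta$ on cores of type 1, and equals one elsewhere. Assumption 2 holds with $\sigma=1/(c\kappa)$ and $\|\sigma\|_{L_a(Q)}\le12^\theta/c$, provided that

$$\sum_i\iota_i\le10M\mu/\rho. \tag{15}$$

The hypotheses are at distance $2b\sqrt\rho$ in $L_2(Q)$. Choosing the one nearer to $\widehat f$ defines a test, and whenever this test errs, $\|\widehat f-f_0\|_{L_2(Q)}^2\ge b^2\rho$.

#### A.4.3 The Second Term

Take $\rho=\mu=n^{-1/(1+\gamma+2\theta)}$, $s=\rho^\gamma$, and a single core, of type 0. The laws $P$ and $Q$ are the same under both hypotheses. By (14), the two laws of $\mathbb D$ satisfy

$$\mathsf H^2\le2n\rho^{1+\gamma}\kappa_0^2b^2=2b^2 .$$

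For small $b$, every test has average error at least $0.4$. Hence $\mathcal R_{n,\infty}\ge0.4\,b^2\rho$. ∎

#### A.4.4 The Third Term

We compare two mixtures that factor over small cells, a method familiar from semiparametric lower bounds (Robins et al., 2009).

*Step 1: parameters.* Let $\rho=\varrho_{n,m}$, which is at most $1/2$ for large $n$. By Section A.4.3, we may assume $\rho>n^{-1/(1+\gamma+2\theta)}$, which forces $\theta>0$. Put

$$s=(m\rho)^{-\beta}\le1,\qquad\mu=(ns)^{-1/(1+2\theta)} .$$

Then $\rho^\Delta=s^\theta n^{-1-\theta}$, and so

$$ns\mu^{1+2\theta}=1,\qquad s\mu^{1+\theta}=\rho^{1+\gamma+\theta}. \tag{16}$$

By (7), $(s/\rho^\gamma)^\theta=(n\rho^{1+\gamma+2\theta})^{1+\theta}>1$. Thus $s\ge\rho^\gamma$, and (16) gives $\mu\le\rho$.

Take $l=\lceil s^{-1/\alpha}\rceil$ if $\alpha>0$, so that $sl^\alpha\le2^\alpha$. Take $l=m$ if $\alpha=0$. In both cases Assumption 4 holds and $M\ge ms\rho$.

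Draw the sign of $f_0$ uniformly. Draw the types independently, giving type 1 the probability $\pi_1=\mu/\rho$ and type 0 the probability $\pi_0=1-\pi_1$. By Markov's inequality, (15) fails with probability at most $0.1$.

*Step 2: Poissonization.* Consider an experiment containing $\mathbb S_Q$, a Poisson process of labeled source points with covariate intensity $8n\widetilde P$, and an independent process of unlabeled source points with intensity $8m\widetilde P$.

By Chebyshev's inequality, for $n\ge9$ these processes contain at least $n$ and $m$ points, respectively, except with probability at most $0.1$. When they do, random subsamples of those sizes have the law of $(\mathbb D,\mathbb S_P)$. An estimator with maximal risk $\mathcal R$ over $\mathcal P_\alpha$ therefore yields a test of the sign with average error at most

$$0.2+\mathcal R/(b^2\rho). \tag{17}$$

*Step 3: the Hellinger distance.* The law of $\mathbb S_Q$ and of the source points in the bulk depends on neither the sign nor the types. Given the sign, the source data in different cores are independent. It thus suffices to study one core.

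In a core of type $\iota$, the number of source points is Poisson with mean $\lambda_\iota$, where

$$\lambda_0=\frac{8(n+m)\rho^{1+\gamma}}M\le\lambda_1=\frac{8(n+m)s\rho}M\le16 .$$

Each point is uniform on the core and is labeled with probability $\varpi=n/(n+m)$. By (16),

$$\lambda_0\kappa_0=\pi_1\lambda_1\kappa_1. \tag{18}$$

We split the squared Hellinger distance according to the number of points in the core. An empty core contributes nothing.

The probability of exactly one point is $A=\sum_\iota\pi_\iota\lambda_\iota e^{-\lambda_\iota}\ge e^{-16}\pi_1\lambda_1$. Since $G$ is affine in $\kappa$, the label of that point, if present, has law $G_{\bar\kappa,\pm b}$ with

$$\bar\kappa=A^{-1}\sum_\iota\pi_\iota\lambda_\iota e^{-\lambda_\iota}\kappa_\iota\le\frac{2\pi_1\lambda_1\kappa_1}A,$$

where we used (18). By (14), this case contributes at most

$$A\varpi\bar\kappa^2b^2\le4e^{16}\varpi b^2\pi_1\lambda_1\kappa_1^2 .$$

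For two or more points, use subadditivity over the types and then over the points. Since $\sum_{i\ge2}ie^{-\lambda}\lambda^i/i!\le\lambda^2$, the contribution is at most

$$\varpi b^2\big(\lambda_0^2\kappa_0^2+\pi_1\lambda_1^2\kappa_1^2\big)\le32\,\varpi b^2\pi_1\lambda_1\kappa_1^2,$$

again by (18).

Summing over the cores and using (16), the two mixtures satisfy

$$\mathsf H^2\le Cb^2M\varpi\pi_1\lambda_1\kappa_1^2=8Cb^2\,ns\mu^{1+2\theta}=8Cb^2,$$

with an absolute constant $C$. For small $b$, every test has average error at least $0.4$. Comparing with (17) gives $\mathcal R\ge0.2\,b^2\varrho_{n,m}$. ∎
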